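# A short proof of the central limit theorem for dampened omnibus embeddings

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Mathematical Background
3. Previous work
4. Present work
5. Future work

## 1 Introduction

When several networks are observed on one vertex set, it is useful to represent all of them in a common Euclidean space. The omnibus embedding of Levin et al. [7] does this by arranging averages of the adjacency matrices in one block matrix and taking its leading scaled eigenvectors. For time series of networks, Pantazis [8] proposed a *dampened* choice of averages and stated a central limit theorem for the rows of the resulting embedding [8, Theorem 3].

We give a short, self-contained proof of that theorem, valid for any fixed choice of averaging weights. The idea is to avoid comparing sample and population eigenvectors. We show instead that the part of the omnibus matrix discarded by the embedding nearly annihilates the matrix of latent positions. One exact identity for the aligned embedding then reduces the theorem to the classical central limit theorem. The only random matrix estimates needed are three variance computations.

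Section 2 fixes the model and notation. Section 3 reviews the existing proofs and says what we take from them. Section 4 states and proves the theorem, and then treats correlated graphs and the choice of eigenvectors. Section 5 describes what the argument leaves open.

## 2 Mathematical Background

We write $[n]=\{1,\dots,n\}$, $\mathbf 1_m$ for the all-ones vector, $J_m=\mathbf 1_m\mathbf 1_m^T$, and $\mathcal O_d$ for the orthogonal group. The $h$-th row of a matrix $Y$, viewed as a column vector, is $[Y]_h$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Limits are taken as $n\to\infty$ with $m$ and $d$ fixed. A random quantity is $O_P(a_n)$ if its Frobenius norm divided by $a_n$ is bounded in probability, and $o_P(a_n)$ if that ratio tends to zero in probability.

Besides the law of large numbers, the i.i.d. central limit theorem and Slutsky's theorem, we use two textbook facts.

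- *Weyl's inequality.* The ordered eigenvalues of two symmetric matrices differ by at most the spectral norm of their difference.
- *Polar decomposition.* Every real $d\times d$ matrix equals $WH$ for some $W\in\mathcal O_d$ and some symmetric positive semidefinite $H$.

### 2.1 Joint Random Dot Product Graph model (JRDPG)

**Definition 2.1** ([7, 14])**.** Let $F$ be a distribution on $\mathbb R^d$ such that inner products of points in its support lie in $[0,1]$. Draw $X_1,\dots,X_n$ independently from $F$, let $X\in\mathbb R^{n\times d}$ have these rows, and put $P=XX^T$. We write $(A^{(1)},\dots,A^{(m)},X)\sim\mathrm{JRDPG}(F,n,m)$ if the $A^{(q)}$ are symmetric with zero diagonal and, given $X$, the entries $A^{(q)}_{ij}$ with $i<j$ and $q\in[m]$ are independent $\mathrm{Bernoulli}(P_{ij})$ variables.

In particular $\|X_i\|\le1$. Put

$$\Delta=\mathbb E[X_1X_1^T],\qquad \widetilde\Sigma(y)=\mathbb E\big[(y^TX_1-(y^TX_1)^2)X_1X_1^T\big],\qquad \Gamma(y)=\Delta^{-1}\widetilde\Sigma(y)\Delta^{-1}.$$

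As in [8], $\Delta$ is invertible, and its eigenvalues may repeat. The symbol $\mathcal N(0,\Sigma(X_i))$ denotes the mixture $\int\mathcal N(0,\Sigma(y))\,dF(y)$. We stack $m$ copies of $X$ to form $Z=\mathbf 1_m\otimes X$, and set $\tilde P=ZZ^T=J_m\otimes P$.

### 2.2 Adjacency Spectral Embedding

**Definition 2.2.** For a symmetric matrix $M$, let $S_M$ be the diagonal matrix of the $d$ largest eigenvalues of $|M|=(M^TM)^{1/2}$ in non-decreasing order, and let the columns of $U_M$ be corresponding orthonormal eigenvectors. Then $\mathrm{ASE}(M,d)=U_MS_M^{1/2}$.

**Remark 1.** Replacing $X$ by $XW$ with $W\in\mathcal O_d$ does not change $P$. An embedding must therefore be aligned by an orthogonal matrix before it is compared with the latent positions.

## 3 Previous work

### 3.1 CLT for the classical omnibus embedding

The classical omnibus matrix has $(k,l)$ block $(A^{(k)}+A^{(l)})/2$.

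**Theorem 1** (Levin et al. [7])**.** *Let $M$ be the classical omnibus matrix of a JRDPG. There are $W_n\in\mathcal O_d$ such that, for fixed $i$ and $s\in[m]$ and $h=n(s-1)+i$,*

$$n^{1/2}\big[U_MS_M^{1/2}W_n-Z\big]_h\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{m+3}{4m}\,\Gamma(X_i)\Big).$$

We do not use this result, and we recover it in Section 4. The prospectus [8] states the dampened analogue without proof, pointing to the methods of [7] and [4]. Pantazis et al. [9] later proved a theorem for general weights and correlated graphs.

### 3.2 Existing proofs

For one graph, Athreya et al. [2] apply a step of the power method, bound the error in Frobenius norm, and pass to a single row by exchangeability of the vertices. They compare eigenvalues and eigenvectors individually, and so require $\Delta$ to have distinct eigenvalues. Tang and Priebe [11] remove that requirement.

The omnibus proofs [7, 9] continue this line. They combine matrix concentration, the Davis–Kahan theorem, and estimates showing that the aligning matrix approximately intertwines the sample and population eigenvalue matrices. They then bound several residual terms row by row. The concise treatment of Cape et al. [3] uses a matrix series with five remainder terms, together with concentration bounds for powers of the noise matrix. Leave-one-out arguments [1, 13] introduce an auxiliary eigenvector problem for each vertex. Several of these methods also give uniform bounds over all rows, which the central limit theorem does not need.

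Our proof has two remainder terms and uses no exponential concentration inequality, intertwining estimate, series expansion or auxiliary graph. Its individual devices are known:

- Multiplying by the true positions, and using exchangeability to reach one row, come from [2]. The leading term is the one found in [2, 7, 11].
- The two-line estimate in Step 1 is a form of the Sylvester equation argument of Davis and Kahan [5].
- The alignment is the Procrustes rotation [10], and the square root bound in Step 2 is an elementary case of an inequality of van Hemmen and Ando [12].
- The spectral norm bound in Lemma 1 is the fourth-moment case of the trace method [6].

What we contribute is their arrangement around identity (4) below. All the estimates are proved here.

## 4 Present work

### 4.1 CLT for dampened and generalized omnibus embeddings

General weights, as in [9], make the notation lighter.

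**Definition 4.1.** Let $C^{(1)},\dots,C^{(m)}$ be fixed symmetric $m\times m$ matrices with sum $J_m$. The associated *generalized omnibus matrix* and its row weights are

$$M=\sum_{q=1}^m C^{(q)}\otimes A^{(q)},\qquad \alpha(s,q)=\sum_{l=1}^m C^{(q)}_{sl}.$$

The *dampened omnibus matrix* of [8] is the case in which block $(k,k)$ is $A^{(k)}$ and, for $k<l$, blocks $(k,l)$ and $(l,k)$ are $\big(A^{(k)}+(l-1)A^{(l)}\big)/l$.

**Theorem 2.** *Let $(A^{(1)},\dots,A^{(m)},X)\sim\mathrm{JRDPG}(F,n,m)$ and let $M$ be a generalized omnibus matrix. There are random $W_n\in\mathcal O_d$ such that, for fixed $i$ and $s\in[m]$ and $h=n(s-1)+i$,*

$$n^{1/2}\big[U_MS_M^{1/2}W_n-Z\big]_h\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\Phi(s)}{m^2}\,\Gamma(X_i)\Big),\qquad \Phi(s)=\sum_{q=1}^m\alpha(s,q)^2. \tag{1}$$

*For the dampened omnibus matrix, with sums running up to $m$,*

$$\Phi(s)=(s-1)^2+(m-s)+2(s-2)\sum_{q\ge s}\frac1q+\frac{3s-1}{s^2}+\sum_{q>s}\frac1{q^2}+\Big(\sum_{q\ge s}\frac1q\Big)^2 .$$

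**Remark 2.** Since $\tilde P=ZZ^T$, we have $U_{\tilde P}S_{\tilde P}^{1/2}=ZV_n$ for some $V_n\in\mathcal O_d$. With $R_n=V_n^TW_n^T$, the left side of (1) equals

$$n^{1/2}\,W_n^T\big[U_MS_M^{1/2}-U_{\tilde P}S_{\tilde P}^{1/2}R_n\big]_h. \tag{2}$$

This is the expression in [8, Theorem 3], where the alignment $R_n$ of the two bases is left implicit. It is left implicit in the same way when [8] quotes Theorem 1. Some alignment has to be understood: if $d=1$, $F$ is a point mass at $x\in(0,1)$, and the two eigenvectors are given opposite signs, then the unaligned difference of rows tends to $2x$ in absolute value. Section 4.4 shows that matching signs is enough when $\Delta$ has distinct eigenvalues.

### 4.2 Proof of the CLT

Write $\hat Z=U_MS_M^{1/2}$, $G=Z^TZ$, and

$$E=M-ZZ^T=\sum_q C^{(q)}\otimes(A^{(q)}-P).$$

**Lemma 1.** *We have $\mathbb E\|E\|^4=O(n^3)$, $\ \mathbb E\|EZ\|_F^2=O(n^2)$ and $\ \mathbb E\|Z^TEZ\|_F^2=O(n^2)$.*

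*Proof.* By the Kronecker forms of $E$ and $Z$ and the triangle inequality, it suffices to treat one graph, with $(A-P,X)$ in place of $(E,Z)$. The diagonal of $A-P$ contributes at most $1$, $\sqrt n$ and $n$ to the three norms, so we may replace $A-P$ by its off-diagonal part $B$. Given $X$, each of

$$[BX]_i=\sum_{j\ne i}B_{ij}X_j,\qquad X^TBX=\sum_{i<j}B_{ij}(X_iX_j^T+X_jX_i^T),\qquad (B^2)_{ij}=\sum_{k\ne i,j}B_{ik}B_{kj}\quad(i\ne j)$$

is a sum of independent centered terms. Since $|B_{ij}|\le1$, their mean square norms are at most $n$, $2n^2$ and $n$ respectively. The first two bounds give the last two claims. Finally, $0\le(B^2)_{ii}\le n$, so $\mathbb E\|B\|^4\le\mathbb E\|B^2\|_F^2\le2n^3$. ∎

*Proof of Theorem 2.* Let $\tau=n^{4/5}$ and $\delta=\lambda_{\min}(\Delta)/2$, and take $n$ so large that $\delta n>2\tau$. The law of large numbers gives $G/n\to m\Delta$. Together with Lemma 1 and Markov's inequality, this shows that the event

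$$\Omega=\{\|E\|\le\tau,\ \lambda_{\min}(G)\ge\delta n\}$$

has probability tending to one. The matrix computations below take place on $\Omega$.

Let $N$ be obtained from $M$ by replacing every eigenvalue outside $[-\tau,\tau]$ with zero. Then $\|N\|\le\tau$ and $NM=N^2$. By Weyl's inequality, $M$ has $d$ eigenvalues that are at least $\delta n-\tau>\tau$, and all the others lie in $[-\tau,\tau]$. Hence $M=\hat Z\hat Z^T+N$.

**Step 1: $NZ$ is small.** Multiplying $MZ=ZG+EZ$ on the left by $N$ gives $NZG=N(NZ-EZ)$. Therefore

$$\delta n\|NZ\|_F\le\tau\|NZ\|_F+\tau\|EZ\|_F,\qquad\text{so}\qquad \|NZ\|_F\le\frac{2\tau}{\delta n}\|EZ\|_F .$$

By Lemma 1, $\mathbb E\big[\|NZ\|_F^2\,1_\Omega\big]=O(n^{8/5})$.

For an $n\times n$ permutation matrix $\Pi$, put $Q=I_m\otimes\Pi$. Relabeling the vertices replaces $(M,Z)$ by $(QMQ^T,QZ)$. This preserves the law of the pair and the event $\Omega$, and it replaces $NZ$ by $QNZ$. The $n$ rows in the $s$-th block of $NZ\,1_\Omega$ are thus identically distributed, so each has mean square norm $O(n^{3/5})$. We conclude that

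$$NZ=O_P(n^{4/5}),\qquad [NZ]_h=O_P(n^{3/10}). \tag{3}$$

**Step 2: an identity for the aligned embedding.** Take a polar decomposition $\hat Z^TZ=W_nH$ and put $Y=\hat ZW_n$. Then $Y^TZ=Z^TY=H$ and $YY^T=M-N$. Applying the last matrix to $Z$ gives

$$YH=ZG+EZ-NZ. \tag{4}$$

Multiply (4) on the left by $Z^T$. By Lemma 1, (3) and $\|Z\|\le\sqrt{mn}$,

$$H^2-G^2=Z^TEZ-Z^TNZ=O_P(n^{13/10}).$$

The symmetric matrix $K=H-G$ satisfies $H^2-G^2=HK+KG$. Since $H$ is positive semidefinite,

$$\delta n\|K\|_F^2\le\operatorname{tr}(KHK)+\operatorname{tr}(KGK)=\operatorname{tr}\big(K(H^2-G^2)\big)\le\|K\|_F\|H^2-G^2\|_F .$$

So $K=O_P(n^{3/10})$, and in particular $H/n\to m\Delta$ in probability. Subtracting $ZH$ from (4) and taking row $h$, we get

$$H[Y-Z]_h=[EZ]_h-[NZ]_h-KX_i=[EZ]_h+O_P(n^{3/10}). \tag{5}$$

**Step 3: the limit.** Because $\sum_q\alpha(s,q)=m$,

$$[EZ]_h=\sum_{j\ne i}\xi_j-mP_{ii}X_i,\qquad \xi_j=\sum_q\alpha(s,q)\big(A^{(q)}_{ij}-X_i^TX_j\big)X_j .$$

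Given $X_i=y$, the $\xi_j$ are i.i.d., bounded and centered, with covariance $\Phi(s)\widetilde\Sigma(y)$. Apply the classical central limit theorem and integrate the characteristic functions over $y$. By dominated convergence, $n^{-1/2}\sum_{j\ne i}\xi_j$ converges in distribution to $\mathcal N(0,\Phi(s)\widetilde\Sigma(X_i))$. Now (5) and $H/n\to m\Delta$ give

$$n^{1/2}[Y-Z]_h=(m\Delta)^{-1}n^{-1/2}\sum_{j\ne i}\xi_j+o_P(1), \tag{6}$$

and (1) follows from Slutsky's theorem.

For the dampened matrix, put $L=\sum_{q\ge s}1/q$. Summing the blocks in block row $s$ gives

$$\alpha(s,q)=\frac1s\quad(q<s),\qquad \alpha(s,q)=1-\frac1q\quad(q>s),$$

$$\alpha(s,s)=\frac{(s-1)^2}{s}+1+\sum_{q>s}\frac1q=s-1+L.$$

Hence

$$\Phi(s)=\frac{s-1}{s^2}+(s-1+L)^2+(m-s)-2\Big(L-\frac1s\Big)+\sum_{q>s}\frac1{q^2},$$

and expanding the square gives the stated formula. ∎

This completes the proof of the main theorem. For the classical omnibus matrix, $\alpha(s,s)=(m+1)/2$ and the other weights are $1/2$. Then $\Phi(s)=m(m+3)/4$, which is Theorem 1. The next two subsections record further consequences.

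### 4.3 CLT for Correlated-ER graphs

The following is [8, Theorem 2], with each embedding aligned to $X$.

**Corollary 1.** *Let $X$ be as in Definition 2.1 and let $A,A'$ be adjacency matrices. Suppose that, given $X$, the pairs $(A_{ij},A'_{ij})$ with $i<j$ are independent, with $\mathrm{Bernoulli}(P_{ij})$ marginals and correlation $\rho$. There are $W_n,W_n'\in\mathcal O_d$ such that, for fixed $i$,*

$$n^{1/2}\big[\mathrm{ASE}(A,d)W_n-\mathrm{ASE}(A',d)W_n'\big]_i\xrightarrow{\mathcal D}\mathcal N\big(0,\,2(1-\rho)\Gamma(X_i)\big).$$

*Proof.* Apply (6) with $m=1$ to each graph and subtract. The left side equals

$$\Delta^{-1}n^{-1/2}\sum_{j\ne i}(A_{ij}-A'_{ij})X_j+o_P(1).$$

Given $X_i=y$, the summands are i.i.d. and centered, with covariance $2(1-\rho)\widetilde\Sigma(y)$. Conclude as in Step 3. ∎

Correlation can also be allowed in Theorem 2. Suppose that, given $X$, the vectors $(A^{(q)}_{ij})_{q\in[m]}$ with $i<j$ are independent, each with a law depending only on $P_{ij}$, $\mathrm{Bernoulli}(P_{ij})$ marginals, and fixed correlations $\rho_{qr}$. This covers the sequential and single generator models of [9]. Only the covariance of $\xi_j$ changes in the proof, and (1) holds with $\Phi(s)=\sum_{q,r}\alpha(s,q)\alpha(s,r)\rho_{qr}$.

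### 4.4 CLT with matched eigenvector signs

**Corollary 2.** *In Theorem 2, suppose that $\Delta$ has distinct eigenvalues and that the eigenvector signs are chosen so that $U_{\tilde P}^TU_M$ has nonnegative diagonal. Then (2) has the same limit when $R_n$ is replaced by $I_d$.*

*Proof.* By (4), $(Y-Z)H=EZ-NZ-ZK=O_P(n)$, so $Y-Z=O_P(1)$. Hence

$$Y^TY-G=2K+(Y-Z)^T(Y-Z)=O_P(n^{3/10}).$$

Since $S_M=W_nY^TYW_n^T$ and $S_{\tilde P}=V_n^TGV_n$, it follows that

$$R_nS_M-S_{\tilde P}R_n=V_n^T(Y^TY-G)W_n^T=O_P(n^{3/10}).$$

By Weyl's inequality, $S_M/n$ and $S_{\tilde P}/n$ converge in probability to the same diagonal matrix, whose diagonal entries are distinct and positive. So the off-diagonal entries of $R_n$ are $O_P(n^{-7/10})$. By orthogonality, its diagonal entries are $\pm1+O_P(n^{-7/5})$.

The matrix $(ZV_n)^T\hat Z=V_n^THW_n^T=S_{\tilde P}R_n+O_P(n^{3/10})$ has nonnegative diagonal by assumption, so all these signs are positive with probability tending to one. Thus $R_n-I_d=o_P(n^{-1/2})$. The rows of $U_{\tilde P}S_{\tilde P}^{1/2}$ have norm at most one, so the replacement changes (2) by $o_P(1)$. ∎

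When $\Delta$ has repeated eigenvalues, Theorem 2 holds as stated, with a full orthogonal alignment as in [7]. We do not claim that matching signs suffices in that case.

## 5 Future work

The argument controls each fixed row. It does not give the high-probability bounds over all rows proved in [7, 9], and we have not tracked its dependence on $m$ or on a sparsity parameter. It also uses the symmetry of $M$, through $NM=N^2$ and $YY^T=M-N$. The asymmetric omnibus matrix proposed in [8, Section 5] would require a version of (4) for each of the left and right embeddings.
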